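# A Short Proof of the Variance Bound for Extended Latin Hypercube Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** An extended Latin hypercube sample of $N=n^s$ points stratifies both the $s$-dimensional unit hypercube and its coordinate axes. El Haddad, Fakhereddine, Lécot and Venkiteswaran bounded the variance of the resulting estimate of the volume of a set. They assumed that, in every coordinate direction, the set is the region under the graph of a function that is $k$-Lipschitz for the maximum norm. We give a short proof of their result under the same hypothesis, with the smaller bound $s(k+2)^2N^{-1-1/s}$. The sample is revealed one row of the grid at a time, and no covariance is computed. A separate argument gives the bound $(s/2)N^{-1-1/s}$, without any Lipschitz condition, for every measurable set whose indicator function is nonincreasing in each coordinate.

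## 1 Introduction

A Monte Carlo (MC) quadrature estimates an integral by averaging the integrand over random points. Let $s\ge1$, let $I:=[0,1)$, and write $\lambda_s$ for Lebesgue measure on $I^s$. The integral considered in this note is the volume $\lambda_s(A)$ of a measurable set $A\subset I^s$. With $N$ independent uniform points, the proportion of points that fall in $A$ has variance $\lambda_s(A)(1-\lambda_s(A))/N$.

Stratification aims to lower this variance by spreading the points more evenly. For $N=n^s$, simple stratified sampling [4] draws one point independently in each subcube

$$I_\ell:=\prod_{i=1}^s\Big[\frac{\ell_i-1}{n},\frac{\ell_i}{n}\Big),\qquad \ell\in\{1,\dots,n\}^s .$$

Latin hypercube sampling (LHS) [9] requires instead that, on each axis, every interval $[(j-1)/N,j/N)$ receive the projection of exactly one point. The *extended Latin hypercube sampling* (ELHS) of El Haddad, Fakhereddine, Lécot and Venkiteswaran [2] meets both requirements. Related designs are studied in [11, 12]. In [5], the name ELHS denotes a different scheme, based on orthogonal arrays.

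The main theorem of [2] is its Proposition 1. Suppose that, in each coordinate direction, $A$ is the region under the graph of a function with Lipschitz constant $k$ for the maximum norm. The theorem states that the ELHS estimator $Z$ of $\lambda_s(A)$ then satisfies

$$\operatorname{Var}(Z)\le\Big(\frac{k+2}{4}+2s(k+2)^2\Big)\frac1{N^{1+1/s}}. \tag{1}$$

This bound is restated in [3], where the method is called Sudoku sampling, and two-dimensional samples of this kind are applied to Markov chains in [1]. The only earlier proof of (1) that we know is the one in [2]. It handles the dependence between the points by computing and estimating their pairwise covariances.

In Sect. 2 we prove (1), with a smaller constant, from the fact that exchanging two values of one of the underlying permutations moves only two rows of points. The device of revealing a permutation step by step, and comparing its completions through a transposition, is due to Maurey [7]; see also [8]. Our contribution is to apply it to the rows of the sample. The proof is self-contained. Sect. 3 is a complement, not needed for (1), in which we remove the Lipschitz condition.

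## 2 Numerical Integration

We recall the construction of [2]. Put $M:=n^{s-1}$, and let $\hat x_i$ denote the vector $x$ with its $i$th coordinate deleted. Take uniformly distributed random bijections

$$\sigma^1,\dots,\sigma^s:\{1,\dots,n\}^{s-1}\to\{1,\dots,M\}$$

and variables $u^i_\ell$ uniform on $I$, all mutually independent. The sample consists of the points $W_\ell$, for $\ell\in\{1,\dots,n\}^s$, with coordinates

$$W^i_\ell:=\frac{\ell_i-1}{n}+\frac{\sigma^i(\hat\ell_i)-1+u^i_\ell}{N}. \tag{2}$$

The last numerator is uniform on $[0,M)$, independently for different $i$, so $W_\ell$ is uniform on $I_\ell$. Hence

$$Z:=\frac SN,\qquad\text{where}\quad S:=\sum_\ell 1_A(W_\ell), \tag{3}$$

has mean $\lambda_s(A)$.

A random variable confined to an interval of length $d$ stays within $d/2$ of the midpoint, so its variance is at most $d^2/4$. In particular, both propositions below are trivial for $n=1$, and we take $n\ge2$.

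A *row of direction $i$* is a set of $n$ indices $\ell$ with a common value of $\hat\ell_i$. There are $M$ rows of each direction. We call $\sigma^i(\hat\ell_i)$ the *label* of such a row $R$, and $(u^i_\ell)_{\ell\in R}$ its *jitter*. The labels and jitters determine the sample. By (2), those of a row $R$ affect only the points $W_\ell$ with $\ell\in R$.

**Proposition 1.** *Let $f_1,\dots,f_s:\overline I^{s-1}\to\overline I$ have Lipschitz constant $k$ for the maximum norm, and suppose that*

$$A=\{x\in I^s: x_i<f_i(\hat x_i)\}\qquad\text{for each } i=1,\dots,s.$$

*Then the estimator defined by (2) and (3) satisfies*

$$\operatorname{Var}(Z)\le\frac{s(k+2)^2}{N^{1+1/s}}.$$

*In particular, (1) holds.*

*Proof.* The subcubes of a row of direction $i$ project, along that direction, onto a single cube of side $1/n$. On this cube $c\le nf_i\le c+k$ for some constant $c$. Thus, in that row, $I_\ell\subset A$ if $\ell_i\le c$, and $I_\ell\cap A=\emptyset$ if $\ell_i\ge c+k+1$. At most $k+2$ values of $\ell_i$ remain, so

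$$\text{moving the points of one row within their subcubes changes } S \text{ by at most } k+2. \tag{4}$$

List all the rows as $R_1,\dots,R_{sM}$. Let $\xi_t$ be the pair (label, jitter) of $R_t$, and put

$$S_t:=E[S\mid\xi_1,\dots,\xi_t],$$

so that $S_0=E[S]$ and $S_{sM}=S$.

Fix $\xi_1,\dots,\xi_{t-1}$, and let $(a,v)$ and $(b,w)$ be two possible values of $\xi_t$. If $R_t$ has direction $i$, then no earlier row of direction $i$ has label $a$ or $b$. Draw a sample from the conditional law with $\xi_t=(a,v)$, exchange the values $a$ and $b$ of $\sigma^i$, and replace $v$ by $w$. The exchange is a one-to-one correspondence between the equally likely completions of $\sigma^i$ in the two cases, and the other unrevealed variables are independent and untouched. The new sample therefore has the conditional law with $\xi_t=(b,w)$.

At most two rows have moved: $R_t$, and the row of direction $i$ that had label $b$. By (4), $S$ has changed by at most $2(k+2)$. Taking expectations, we see that the two corresponding values of $S_t$ differ by at most $2(k+2)$. Given $\xi_1,\dots,\xi_{t-1}$, the variable $S_t$ thus has mean $S_{t-1}$ and lies in an interval of length $2(k+2)$. The law of total variance gives

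$$\operatorname{Var}(S_t)\le\operatorname{Var}(S_{t-1})+(k+2)^2 .$$

Summing over $t$ yields $\operatorname{Var}(S)\le sM(k+2)^2$. Since $M/N^2=N^{-1-1/s}$, this is the assertion. □

The proof in [2] separates the variances from $s+1$ families of covariances. It expresses each covariance as a sum over a finer grid of mesh $1/N$, estimates these sums, and then makes three counts of boundary subcubes and of pairs of them. The only ingredient that we retain is the elementary count behind (4). Neither the finer grid nor the joint law of two points is needed.

## 3 Monotone Subsets

The numerical experiments in [2] concern the set $Q:=\{x\in I^s:\|x\|_2<1\}$. They show the order $N^{-1-1/s}$ for $s=2,3,4$, although $Q$ fails the Lipschitz condition, and the authors suggest that their hypothesis can be weakened. We confirm this.

Call $A$ *monotone* if $1_A$ is nonincreasing in each coordinate on $I^s$. The set $Q$ is monotone, and so is every set in Proposition 1. The argument below is longer than that of Sect. 2 and uses two known ideas. The first is that monotonicity gives nonpositive covariances under LHS, as shown in [9] by means of results of Lehmann [6]. The second is the classical count of subcubes along diagonals; see [10] for the integration of monotone functions. The additional step is to control points of a common row, which share a label.

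**Proposition 2.** *If $A\subset I^s$ is measurable and monotone, then the estimator defined by (2) and (3) satisfies*

$$\operatorname{Var}(Z)\le\frac{s}{2N^{1+1/s}}.$$

*Proof.* Put $X_\ell:=1_A(W_\ell)$, and partition the indices into diagonals parallel to $(1,\dots,1)$. Each diagonal starts at an index with a coordinate equal to $1$, so there are at most $sM$ diagonals. If a subcube meets $A$, then all earlier subcubes on its diagonal lie in $A$. Each diagonal therefore carries at most one nonconstant $X_\ell$, and

$$\sum_\ell\operatorname{Var}(X_\ell)\le\frac{sM}4. \tag{5}$$

If $s=1$, at most one $X_\ell$ is nonconstant and we are done. Assume $s\ge2$, so that $M\ge2$.

Let $\ell\ne\ell'$, and put $m_i:=\sigma^i(\hat\ell_i)$ and $m'_i:=\sigma^i(\hat\ell'_i)$. The function $p_\ell(m):=E[X_\ell\mid m_1,\dots,m_s]$ is nonincreasing in each $m_i$. Since the variables $u^i_\ell$, $u^i_{\ell'}$ are independent of each other and of the labels,

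$$E[X_\ell X_{\ell'}]=E[p_\ell(m)\,p_{\ell'}(m')]. \tag{6}$$

The $s$ pairs $(m_i,m'_i)$ are independent. If $\ell$ and $\ell'$ share a row of direction $i$, which happens for at most one $i$, then $m_i=m'_i$. Every other pair is uniform among pairs of distinct labels.

For nonincreasing functions $\varphi,\psi$ on $\{1,\dots,M\}$, we have the following form of Chebyshev's sum inequality:

$$\frac{\sum_{a,b}\varphi(a)\psi(b)}{M^2}-\frac{\sum_{a\ne b}\varphi(a)\psi(b)}{M(M-1)}
=\frac{\sum_{a<b}(\varphi(a)-\varphi(b))(\psi(a)-\psi(b))}{M^2(M-1)}\ge0 .$$

Apply it to one pair at a time, conditionally on the others. It shows that the right side of (6) does not decrease when each pair of distinct labels is replaced by a pair of independent uniform labels. There are two consequences.

- If $\ell$ and $\ell'$ share no row, then $\operatorname{Cov}(X_\ell,X_{\ell'})\le0$.
- If they share a row $R$, whose random label we denote by $a$, then $\operatorname{Cov}(X_\ell,X_{\ell'})\le\operatorname{Cov}(h_\ell(a),h_{\ell'}(a))$, where $h_\ell(a):=E[X_\ell\mid a]$.

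The covariances of the ordered pairs of distinct indices in $R$ thus sum to at most $\operatorname{Var}(H(a))$, where $H:=\sum_{\ell\in R}h_\ell$.

Let $i$ be the direction of $R$. Cut $\bigcup_{\ell\in R}I_\ell$ into the $N$ slices $(j-1)/N\le x_i<j/N$, and let $q_j$ be the proportion of the $j$th slice that lies in $A$. Then $1\ge q_1\ge\dots\ge q_N\ge0$ and $h_\ell(a)=q_{(\ell_i-1)M+a}$. Hence $H$ is nonincreasing, and

$$H(1)-H(M)=\sum_{r=1}^{n}\big(q_{(r-1)M+1}-q_{rM}\big)\le q_1-q_N\le1 .$$

Each of the $sM$ rows therefore contributes at most $1/4$ to the sum of the covariances. Together with (5), this gives $\operatorname{Var}(S)\le sM/2$, and it remains to divide by $N^2$. □

## 4 Conclusion

Under the Lipschitz hypothesis of [2], the variance bound for ELHS follows from two facts. One row can change the number of points in $A$ by at most $k+2$, and an exchange of labels moves at most two rows. Revealing the $sn^{s-1}$ rows in turn gives the bound for all $n$ and $s$, with less than half the original constant.

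A separate argument gives the same order, with constant $s/2$, for all measurable monotone sets. This covers the part of the unit ball used in the experiments of [2]. We do not claim that either constant is optimal. Both results concern a single quadrature, and the variance of the random walk method proposed in [2] is not treated here.
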